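# The Exact Class of Unbounded Input Attacks That AC Microgrid Secondary Control with Linear Actuators Can Withstand Under Delay Drift

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines which unbounded attacks on the control inputs of an AC microgrid can be withstood when the delay between the controller and the injection point is not exactly constant. The setting is the setpoint-integrator model of secondary control, with a fixed leader-rooted digraph and power signals of bounded rate. For linear actuators and an arbitrarily small allowance of smooth delay drift, some defense keeps the containment error bounded under every drift if and only if the time integral of the attack has bounded second differences. For attacks with a bounded derivative of some positive order, this means exactly that the first derivative is bounded. Necessity holds even for centralized defenses that know the attack in advance. Sufficiency is achieved by one fully distributed law, with one state per control loop, that needs no knowledge of the graph, the delays or the attack. More generally, if the first $\gamma$ moments of the channel are constant and the next one drifts, an attack with a bounded derivative of some order $p\ge\gamma$ can be withstood exactly when its $\gamma$th derivative is bounded. Under a smooth, stationary, ergodic and unpredictable delay, attacks such as $t^2$ and $e^t$ defeat every defense almost surely. Among odd, monotone actuator characteristics that are concave for positive inputs, this last obstruction disappears exactly when the characteristic is sublinear, provided that a growth envelope is known and the actuator can outrun the references.

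**Index Terms**—Containment, fundamental limits, microgrids, resilience, time-varying delay, unbounded attacks.

## I. Introduction

Islanded AC microgrids use droop control to share load among inverters, and a secondary layer to remove the frequency and voltage offsets that droop leaves behind. In distributed secondary control, each inverter integrates a command computed from its neighbors' data. This command is a target for false data injection (FDI). Since a careful attacker can evade detection, much work seeks controllers that keep the errors bounded without identifying the attack.

The admitted class of attacks has grown in steps. Refs. [2], [3] treat unbounded attacks with a bounded first derivative. Wang, Rajabinezhad and Zuo [1] proposed an adaptive defense for attacks with a bounded derivative of any given order $\gamma$. Their model is the starting point of this paper. Later designs address exponentially growing attacks [4], [5]. These works offer sufficient conditions only, and in [1], [5] the command reaches the injection point without delay.

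Designs that need no global information face a further difficulty. Linear consensus with fixed gains and integral action can lose stability as the network grows [6]. The order-adaptive integral controller of [7] assumes an undirected graph and a lower bound on one of its eigenvalues. Ref. [8] handles directed graphs without global knowledge, but its exogenous injections are bounded.

Imperfect timing has been studied in tracking control. The closest earlier work is [9], which shows that varying delays make feedforward inexact and bounds the resulting error from above for a given controller. Ref. [10] computes the steady-state errors that time-varying perturbations cause in a given linear loop. Sampled servomechanisms also exhibit ripple unless they contain a continuous internal model [11]. These results concern particular controller structures, so they do not exclude a better nonlinear or adaptive defense.

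This paper asks how far the class of attacks can be enlarged by any defense once the input channel is allowed to drift. Throughout, the attack is added after the channel, the graph is fixed and leader-rooted, and the powers have bounded rates. The contributions are as follows.

- **The exact class.** With linear actuators and arbitrarily small delay drift, a locally integrable attack is defendable if and only if its integral has bounded second differences (Theorem 2). Within the class of [1], the first-derivative condition of [2], [3] is therefore necessary. For channels whose first $\gamma$ moments are constant and whose next moment drifts, the order-$\gamma$ condition of [1] is the exact one among attacks with a bounded derivative of some order $p\ge\gamma$.

- **One defense that attains it.** A continuous, time-invariant law with $n$ integrators gives uniformly ultimately bounded (UUB) errors on the whole class, for every $\gamma\le n$ (Theorem 1). It uses only the neighborhood error. It works on every leader-rooted digraph, with unknown bounded delays and noise. Under delay drift and beyond the defendable class, a PI law with sufficiently small gains has the best possible worst-case error growth, up to a constant factor and along a sequence of times.

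- **Random delays and a remedy.** Under a smooth, stationary, ergodic and unpredictable delay, each attack of [1] with an unbounded first derivative defeats every defense almost surely (Theorem 3). This remains true for odd concave actuators with positive asymptotic slope. If that slope is zero and the actuator can outrun the references, attacks within any known growth envelope can be withstood (Theorem 4).

Section II fixes notation, Section III recalls secondary control, and Section IV formulates the problem. Section V constructs the defense, and Section VI proves the converse. Section VII treats random delays and nonlinear actuators. Section VIII gives case studies, and Section IX concludes.

## II. Preliminaries on Graph Theory and Notations

The $N$ inverters and two leaders communicate over a fixed weighted digraph. Inverter $i$ receives data from inverter $j$ with weight $a_{ij}\ge0$ and from leader $k$ with pinning gain $g_{ik}\ge0$. With $\mathcal L$ the Laplacian of $[a_{ij}]$, set $H=\mathcal L+\sum_k\operatorname{diag}(g_{ik})$.

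We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, $\lceil v\rfloor^r=|v|^r\operatorname{sgn}v$, and $\nabla_sf(t)=f(t)-f(t-s)$. The oscillation of $f$ on an interval is $\sup f-\inf f$. For a signed measure $\mu$ on $[0,L]$, let $|\mu|$ be its total variation, $M_j(\mu)=\int s^j\mu(ds)$, and $(\mu*f)(t)=\int f(t-s)\mu(ds)$. For $f\in C^p$, Taylor's formula gives

$$
\Big|(\mu*f)(t)-\sum_{j<p}\frac{(-1)^j}{j!}M_j(\mu)f^{(j)}(t)\Big|\le\frac{|\mu|L^p}{p!}\sup_{[t-L,t]}|f^{(p)}|.\tag{1}
$$

All signals are Borel measurable.

## III. Conventional Cooperative Secondary Control of AC Microgrids

The droop relations of inverter $i$ are

$$
\omega_i=\omega_{n_i}-m_{P_i}P_i,\qquad v_{odi}=V_{n_i}-n_{Q_i}Q_i,\tag{2}
$$

where $P_i,Q_i$ are the active and reactive powers and $\omega_{n_i},V_{n_i}$ are the setpoints. Leader $k$ issues the references $\omega_k$ and $v_k$.

Both loops are treated at once. For frequency, let $x_i=\omega_{n_i}$ and $x^{\rm ref}_{ik}=\omega_k+m_{P_i}P_i$. For voltage, let $x_i=V_{n_i}$ and $x^{\rm ref}_{ik}=v_k+n_{Q_i}Q_i$. Conventional secondary control makes $\dot x_i$ proportional to

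$$
\zeta_i=\sum_ja_{ij}(x_j-x_i)+\sum_kg_{ik}(x^{\rm ref}_{ik}-x_i).\tag{3}
$$

**Assumption 1:** Every inverter can be reached from some leader along a directed path.

Then $H$ is a nonsingular M-matrix, so $H^{-1}\ge0$ and $q=H^{-1}\mathbf 1$ has positive entries [12]. As in [1], the objective is to bound the containment error

$$
e=x-x^\star,\qquad x^\star=H^{-1}\operatorname{col}\Big(\sum_kg_{ik}x^{\rm ref}_{ik}\Big),\tag{4}
$$

which satisfies $\zeta=-He$.

**Lemma 1:** Let $f\in\mathbb R^N$ and $F=\max_j|f_j|/q_j$. If $\pm f_i=q_iF$, then $\pm(Hf)_i\ge F$.

**Proof:** The off-diagonal entries of $H$ are nonpositive, so $\pm(Hf)_i\ge F(Hq)_i=F$. ∎

**Assumption 2:** The signal $x^\star$ is Lipschitz, with $\|\dot x^\star\|\le\ell$.

This holds, for example, when $P_i$ and $Q_i$ are low-pass filtered versions of bounded instantaneous powers. Apart from causality, no other property of the electrical network is used.

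## IV. Problem Formulation

The command $u_i$ passes through a channel and is then corrupted by a locally integrable attack $\Delta_i$:

$$
\dot x_i(t)=(\mu_{i,t}*u_i)(t)+\Delta_i(t),\qquad t\ge0.\tag{5}
$$

Both $u_i$ and $\Delta_i$ vanish for $t<0$, and $e$ has a continuous initial history. The model of [1] is the case $\mu_{i,t}*u_i=u_i$.

**Definition 1 (Channel Order):** A channel is a measurable family $\mu_t$ of signed measures on $[0,h]$ with $|\mu_t|\le\Gamma$ and $M_0(\mu_t)\ge b>0$. It has *order* $\gamma\ge0$ if $M_j(\mu_t)$ is independent of $t$ for all $j<\gamma$.

A varying gain has order 0. A varying delay $u(t-\tau(t))$ has order 1. This includes zero-order holds and bounded runs of packet loss. A time-invariant channel has every order.

The distributed defense will use only a delayed and noisy version of $\zeta_i$:

$$
y_i(t)=-\sum_jH_{ij}\,e_j(t-d_{ij}(t))+\nu_i(t),\qquad 0\le d_{ij}\le h,\quad|\nu_i|\le\nu.\tag{6}
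$$

Delaying the setpoints and the reference term of (3) gives this form, with at most $\|H\|\ell h$ added to $\nu$.

Let $D_i(t)=\int_0^t\Delta_i$. Attacks are measured by

$$
\Omega_\gamma(t)=\max_i\sup_{0<s\le h}|\nabla_s^{\gamma+1}D_i(t)|,\qquad\Omega^*_\gamma(T)=\sup_{t\le T}\Omega_\gamma(t).\tag{7}
$$

These functions are locally bounded, and boundedness of $\Omega_\gamma$ implies that of $\Omega_{\gamma+1}$. The hypothesis of [1], imposed only for large times, is the following.

**(B$_p$)** For all large $t$, each $\Delta_i$ is $C^p$ and $|\Delta_i^{(p)}|\le\kappa$, for some constant $\kappa$.

It implies $\limsup_{t\to\infty}\Omega_p(t)\le\kappa h^{p+1}$.

**Definition 2:** The error $e$ is *UUB* if there is a constant $B$ such that every solution satisfies $\|e(t)\|\le B$ after a finite time, which is uniform over bounded sets of initial data.

**Definition 3 (Drift):** Fix $0<h_0<h$. A *drift family* is a measurable family $\mu^\theta$, $0\le\theta\le\bar\theta$, of measures as in Definition 1 that are supported in $[h_0,h]$. It has *exact order* $\gamma$ if $M_j(\mu^\theta)$ is constant for $j<\gamma$, while $M_\gamma(\mu^\theta)\ne M_\gamma(\mu^0)$ for some arbitrarily small values of $\theta$.

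Given $\varepsilon>0$ and an integer $m\ge0$, an *admissible drift* consists of $C^\infty$ functions $\theta_i:[0,\infty)\to[0,\bar\theta]$ with $|\theta_i^{(j)}|\le\varepsilon$ for $0\le j\le m$. It produces the channels $\mu_{i,t}=\mu^{\theta_i(t)}$.

The *standard family* of exact order $\gamma$ is

$$
(\mu^\theta*u)(t)=\begin{cases}(1+\theta)\,u(t-h_0),&\gamma=0,\quad\bar\theta=1,\\ u(t-h_0)-\nabla_\theta^\gamma u(t-h_0),&\gamma\ge1,\quad\bar\theta=(h-h_0)/\gamma.\end{cases}\tag{8}
$$

For $\gamma=1$ this is the pure delay $u(t-h_0-\theta)$.

**Definition 4 (Attack-resilient Defense Problem Under Drift):** Fix the attack, loads, noise and initial state. An *informed defense* is any map from admissible drifts to locally bounded commands such that $u$ on $[0,t]$ depends only on the drift on $[0,t]$. The attack is *defendable* if some informed defense keeps $e$ bounded under each admissible drift. The bound may depend on the drift. The problem is to find all defendable attacks.

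Since $h_0>0$, every deterministic causal controller generates its commands step by step, and so defines an informed defense. An informed defense may also be centralized, know the entire future of the attack, and observe the past drift exactly.

The next lemma is the classical Steklov construction [13] in causal form.

**Lemma 2:** For each $J\ge\gamma+1$ there are functions $\bar D_i\in C^J$ such that

$$
|D_i-\bar D_i|\le\Omega_\gamma,\qquad|\bar D_i^{(j)}(t)|\le C\sup_{[t-(\gamma+1)h,\,t]}\Omega_\gamma\quad(\gamma+1\le j\le J),
$$

where $C$ depends only on $J$ and $h$.

**Proof:** Let $\mathcal S_sf(t)$ be the mean of $f$ on $[t-s,t]$. With $p=\gamma+1$ and $s_l=lh/J$, put

$$
\bar D_i=\sum_{l=1}^p(-1)^{l+1}\binom pl\mathcal S_{s_l}^JD_i.
$$

Then $D_i-\bar D_i$ is the expectation of $\nabla_S^pD_i$, where $S$ is a sum of $J$ independent uniform variables on $[0,h/J]$. This gives the first bound. Since $\frac d{dt}\mathcal S_s=\nabla_s/s$, the $j$th derivative of $\mathcal S_s^JD_i$ equals $s^{-j}\mathcal S_s^{J-j}\nabla_s^{j-p}\nabla_s^pD_i$. This gives the second. ∎

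**Lemma 3:**

(a) Let $p\ge1$ and let $\Omega_p$ be bounded. Suppose that every $\mu*D_i$ is bounded, where $\mu$ is a measure on some $[0,L]$ with $M_j(\mu)=0$ for $j<p$ and $M_p(\mu)\ne0$. Then $\Omega_{p-1}$ is bounded.

(b) If (B$_p$) holds and $\gamma\le p$, then $\Omega_\gamma$ is bounded if and only if (B$_\gamma$) holds.

**Proof:** (a) By Lemma 2, we may choose $\bar D_i$ with $D_i-\bar D_i$ and $\bar D_i^{(p+1)}$ bounded. Then $\mu*\bar D_i$ is bounded, and (1) shows that $\bar D_i^{(p)}$ is bounded. Finally, $|\nabla_s^pD_i|\le2^p\sup|D_i-\bar D_i|+h^p\sup|\bar D_i^{(p)}|$.

(b) Sufficiency was noted above. Suppose that $\Omega_\gamma$ is bounded and $p>\gamma$. Then $\nabla_h^pD_i$ is bounded. By (1), for large $t$ it differs from $h^p\Delta_i^{(p-1)}$ by a bounded function. Hence (B$_{p-1}$) holds, and the argument repeats. ∎

## V. Fully Distributed Attack-resilient Defense Design

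Choose $n\ge1$, $\beta>0$ and $0\le\alpha<1/(2n+1)$. Put $r_j=1-(2j-1)\alpha$ for $1\le j\le n+1$. The proposed law is

$$
\left\{\begin{aligned}u_i&=\beta\big(\lceil y_i\rfloor^{r_1}+z_{i1}\big),\\ \dot z_{ij}&=\beta^2\Big(z_{i,j+1}+\binom nj\lceil y_i\rfloor^{r_{j+1}}\Big),\quad1\le j\le n,\end{aligned}\right.\tag{9}
$$

with $z_{i,n+1}=0$. For $n=1$ and $\alpha=0$ it is a PI controller. For $n=1$, $\alpha=1/4$ and $\beta=1$ it reads

$$
u_i=\lceil y_i\rfloor^{3/4}+z_i,\qquad\dot z_i=\lceil y_i\rfloor^{1/4}.\tag{10}
$$

At error amplitude $v$, the consensus loop runs at the rate $K=\beta v^{-\alpha}$ and the integrators run at the rate $K^2$. When $\alpha>0$, a large error therefore makes the consensus loop slow relative to any delay. It also makes the integrators slow relative to the consensus loop on any graph.

Two ingredients are known. The integrator chain is a homogeneous observer, and the continuity argument of Lemma 4 comes from [14], [15]. The tolerance of negative-degree homogeneous systems to large delays is studied in [16].

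**Lemma 4:** There is $\alpha_n\in(0,1/(2n+1)]$, with $\alpha_1=1/3$, such that for each $0\le\alpha<\alpha_n$ there exist $\lambda>0$ and a function $W$ on $\mathbb R^n$ with the following properties. It is positive definite, locally Lipschitz, and $C^1$ away from zero. It satisfies $W(s^{r_1}w_1,\dots,s^{r_n}w_n)=sW(w)$ for $s>0$. Along

$$
\dot w_j=w_{j+1}+\binom nj\Big\lceil\eta-\lceil w_1\rfloor^{1/r_1}\Big\rfloor^{r_{j+1}},\qquad1\le j\le n,\tag{11}
$$

one has $\dot W\le-\lambda W^{1-2\alpha}$ whenever $w\ne0$, $|\eta|\le\lambda W$ and $|w_{n+1}|\le\lambda W^{r_{n+1}}$.

**Proof:** For $\alpha=\eta=w_{n+1}=0$, system (11) is linear with characteristic polynomial $(s+1)^n$. Let $w^T\Pi w$ be a strict Lyapunov function for it. On the compact set $\mathcal E=\{w^T\Pi w=1\}$, the inequalities

$$
w^T\Pi\dot w<0,\qquad w^T\Pi\operatorname{diag}(r_j)w>0
$$

persist for small $\alpha$, $\eta$ and $w_{n+1}$. When $n=1$, they hold for every $\alpha<1/3$ if $\eta$ and $w_2$ are small.

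By the second inequality, each curve $s\mapsto\operatorname{diag}(s^{-r_j})w$ with $w\ne0$ crosses $\mathcal E$ exactly once, and transversally. Let $W(w)$ be the value of $s$ at the crossing, and let $W(0)=0$. Then $W$ is $C^1$ away from zero, and on $\mathcal E$ its gradient is a positive multiple of $\Pi w$. The claimed inequality thus holds on $\mathcal E$ for some $\lambda>0$.

Give $\eta$ weight 1 and $w_j$ weight $r_j$. Then $\dot w_j$ has degree $r_j-2\alpha$, and $\partial_jW$ has degree $1-r_j\ge0$. This extends the inequality to all $w\ne0$. It also shows that $\nabla W$ is bounded near zero. ∎

The closed-loop right-hand side is continuous in the state history and grows at most linearly. Carathéodory solutions therefore exist for all time [17], and the next theorem applies to each of them.

**Theorem 1:** Let Assumptions 1 and 2 hold, and let all channels in (5) have order $\gamma\le n$. Use (6) and (9) with either

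- $0<\alpha<\alpha_n$ and any $\beta>0$, or
- $\alpha=0$ and $\beta\le K_0$, where $K_0>0$ depends only on $H,n,h,b,\Gamma$.

Then, for every locally integrable attack,

$$
\|e(t)\|\le C_{\rm in}+C\big(\nu+\ell+\Omega^*_\gamma(t)\big)^{1/r_{n+1}},\tag{12}
$$

$$
\limsup_{t\to\infty}\|e(t)\|\le C\Big(1+\nu+\ell+\limsup_{t\to\infty}\Omega_\gamma(t)\Big)^{1/r_{n+1}}.\tag{13}
$$

Here $C$ depends only on $H,n,h,b,\Gamma,\alpha,\beta$, while $C_{\rm in}$ also depends on the data up to time $4h$. If $\Omega_\gamma$ is bounded, then $e$ is UUB.

**Proof:** Put $\rho(t)=\nu+\ell+\sup_{[t-(n+6)h,\,t]}\Omega_\gamma$. In Steps 1–3, all constants, including those in $O(\cdot)$, depend only on $H,n,h,b,\Gamma,\alpha$.

*Step 1: Error coordinates.* Take $\bar D_i$ from Lemma 2 with $J=2n+1$. The polynomial $\mathsf M_i(X)=\sum_{j<\gamma}(-1)^jM_j(\mu_{i,t})X^j/j!$ does not depend on $t$. Choose $\mathsf N_i$ of degree less than $\gamma$ with $\mathsf M_i\mathsf N_i\equiv1$ modulo $X^\gamma$. This is possible because $M_0>0$. When $\gamma=0$, both polynomials are zero. Define

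$$
u_i^*=-\mathsf N_i(d/dt)\,\dot{\bar D}_i,\qquad\tilde e_i=e_i-(D_i-\bar D_i).
$$

The polynomial $1-\mathsf M_i\mathsf N_i$ is divisible by $X^\gamma$. Hence (1) and Lemma 2 give, for $s\in[t-4h,t]$,

$$
(\mu_{i,s}*u_i^*)(s)+\dot{\bar D}_i(s)=O(\rho(t)),\qquad (u_i^*)^{(n)}(s)=O(\rho(t)).
$$

For $t\ge4h$, it follows that on the same interval

$$
\begin{aligned}\dot{\tilde e}_i(s)&=\big(\mu_{i,s}*(u_i-u_i^*)\big)(s)+O(\rho(t)),\\ y_i(s)&=-\sum_jH_{ij}\tilde e_j(s-d_{ij}(s))+O(\rho(t)).\end{aligned}\tag{14}
$$

Set $w_{ij}=z_{ij}-\beta^{1-2j}(u_i^*)^{(j-1)}$ for $1\le j\le n+1$, and $\xi_i=\lceil w_{i1}\rfloor^{1/r_1}$. Then

$$
u_i-u_i^*=\beta\big(\lceil y_i\rfloor^{r_1}+w_{i1}\big).\tag{15}
$$

The vector $w_i=(w_{i1},\dots,w_{in})$ obeys (11) with $\eta=y_i+\xi_i$ and with the right-hand side multiplied by $\beta^2$.

Let $f=\tilde e-H^{-1}\xi$. Fix $\delta\in(0,1]$ with $\delta\|H\|\|q\|\le\lambda/2$, and consider the Lyapunov–Razumikhin function

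$$
V=\max_i\max\Big\{W(w_i),\ \frac{|f_i|}{\delta q_i}\Big\}.
$$

It is locally absolutely continuous. Almost everywhere, $\dot V$ equals the derivative of any term that attains the maximum.

*Step 2: Estimates over a delay window.* Let $t\ge4h$, $v=V(t)>0$ and $K=\beta v^{-\alpha}$. Suppose that

$$
\sup_{[t-4h,t]}V\le2v,\qquad K\le K_0,\qquad\rho(t)\le K_0K^{2n+1}v,\tag{16}
$$

where $K_0\le1$ is chosen below. Note that $\beta v^{r_1}=Kv$ and $\rho(t)\le K^2v$.

On $[t-4h,t]$ we have $w_{ij}=O(v^{r_j})$ for $j\le n$, $w_{i,n+1}=O(K_0v^{r_{n+1}})$, and $\xi,\tilde e=O(v)$. On $[t-3h,t]$, (14) gives $y=O(v)$, and therefore

$$
u_i-u_i^*=O(Kv),\qquad\dot w_{i1}=O(K^2v^{r_1}),\qquad\dot\xi_i=O(K^2v).\tag{17}
$$

Thus $\dot{\tilde e}=O(Kv)$ on $[t-2h,t]$. Using (14) again, for $s\in[t-h,t]$ we obtain

$$
y_i(s)=\bar y_i+O(Kv),\qquad\bar y_i:=-\xi_i(t)-(Hf(t))_i.\tag{18}
$$

*Step 3: Decrease of $V$.* Suppose first that $v=W(w_i(t))$. By (18), $|y_i+\xi_i|\le\lambda v/2+O(Kv)$ at time $t$. For small $K_0$, Lemma 4 applies and gives $\dot V\le-\lambda K^2v$.

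Suppose next that $f_i(t)=\delta q_iv$. The opposite sign is symmetric. Lemma 1 gives $\bar y_i\le-\xi_i(t)-\delta v$. Both $\bar y_i$ and $\xi_i(t)$ are $O(v)$, and on that range the slope of $\lceil\cdot\rfloor^{r_1}$ is at least a constant times $v^{r_1-1}$. Hence

$$
\bar u_i:=\beta\big(\lceil\bar y_i\rfloor^{r_1}-\lceil-\xi_i(t)\rfloor^{r_1}\big)\le-c_1Kv
$$

for a constant $c_1>0$. The map $\lceil\cdot\rfloor^{r_1}$ is $r_1$-Hölder. So (15), (17) and (18) yield $u_i-u_i^*=\bar u_i+O(K^{1+r_1}v)$ on $[t-h,t]$. Since $M_0(\mu_{i,t})\ge b$ and $|\mu_{i,t}|\le\Gamma$,

$$
\dot f_i(t)=\dot{\tilde e}_i(t)-(H^{-1}\dot\xi(t))_i\le-bc_1Kv+O(K^{1+r_1}v)+O(K^2v).
$$

This is at most $-bc_1Kv/2$ for small $K_0$. In both cases, for almost every $t$ satisfying (16),

$$
\dot V\le-cK^2V=-c\beta^2V^{1-2\alpha}\tag{19}
$$

with a constant $c>0$.

*Step 4: The bounds.* The last two conditions in (16) hold whenever $V(t)\ge V_*(\rho(t))$, where

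$$
V_*(\rho)=\max\Big\{(\beta/K_0)^{1/\alpha},\ \big(\rho/(K_0\beta^{2n+1})\big)^{1/r_{n+1}}\Big\}.
$$

When $\alpha=0$ and $\beta\le K_0$, the first entry is omitted.

Suppose that $\max_{[0,T]}V$ exceeded both $\max_{[0,4h]}V$ and $V_*(\sup_{[0,T]}\rho)$. Then (19) would hold just before a maximizing time, which is impossible. Since $\|e\|\le CV+\Omega_\gamma$, this proves (12).

Now let $\Omega_\gamma$ be bounded, so that $V$ is bounded. Fix $\bar\rho>\limsup\rho$. Suppose that $\rho\le\bar\rho$ and $V\le\bar V$ from some time on, with $\bar V>2V_*(\bar\rho)$. After a further time $4h$, (19) holds whenever $V\ge\bar V/2$. Hence $V\le\bar V/2$ permanently after an additional time that depends only on $\bar V$. Finitely many such halvings give $V\le2V_*(\bar\rho)$. This proves (13) and the uniformity in Definition 2. ∎

**Remark 1:** Suppose that (B$_\gamma$) holds. Apply (9) with $\beta=1$ and $0<\alpha<\alpha_n$, using $h$ as the unit of time and any positive $\rho_0\ge\kappa h^{\gamma+1}+\ell h+\nu$ as the unit of $x$. Then (13) gives the ultimate bound $C\rho_0$, where $C$ depends only on $H,n,\alpha,b,\Gamma$. The bound can thus be made to vanish with the latency and the noise. A wrong choice of units affects the bound but not the UUB property.

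## VI. The Exact Limit of Secondary Defense

A command that is already in transit cannot react to a new drift. The same command must therefore cancel the attack through two different channels. Because convolutions commute, the command can then be eliminated, which leaves a condition on the attack alone.

**Lemma 5:** For every drift family there is $s_0>0$, depending only on $h_0,\bar\theta,\varepsilon,m$, with the following property. Put

$$
\Xi_i(t)=\sup_{0<s,s'\le s_0}\big|\big((\mu^s-\mu^0)*\nabla_{s'}D_i\big)(t)\big|.
$$

Take any informed defense, any inverter $i$, and any times with $t_1\ge2h$ and $t_{l+1}\ge t_l+2h$. Then, under one admissible drift, the oscillation of $x_i$ on $[t_l-2h,t_l-h_0]$ is at least $\Xi_i(t_l)/(3\Gamma)$ for every $l$.

**Proof:** Fix a smooth $\chi:\mathbb R\to[0,1]$ that has compact support in $(-h_0,h_0)$ and equals 1 on $[-h_0/2,0]$. Choose $s_0\le\min\{h_0/2,\bar\theta\}$ with $s_0\sup|\chi^{(j)}|\le\varepsilon$ for $j\le m$. Only channel $i$ will drift, with at most one bump in each interval $(t_l-2h,t_l)$.

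Suppose that the earlier bumps have been chosen. Let $u_i$ be the command produced when no further bump occurs. Define

$$
U(t)=\int_0^tu_i,\qquad X^s=\mu^s*U+D_i.
$$

For $t'\in[t_l-h,t_l-h_0]$ and $0\le s\le s_0$, consider adding the bump $s\chi(\cdot-t')$. On $[t'-s_0,t']$ the channel is then $\mu^s$. There it reads only commands issued by time $t'-h_0$, which the bump has not changed. So, for $s'\le s_0$, the resulting trajectory satisfies

$$
\nabla_{s'}x_i(t')=\nabla_{s'}X^s(t').\tag{20}
$$

Since $\mu^s*\mu^0=\mu^0*\mu^s$,

$$
(\mu^s-\mu^0)*\nabla_{s'}D_i=\mu^s*\nabla_{s'}X^0-\mu^0*\nabla_{s'}X^s.\tag{21}
$$

Choose $s,s'$ so that the left side at $t_l$ has modulus at least $\frac23\Xi_i(t_l)$. Then, at some $t'\in[t_l-h,t_l-h_0]$, either $|\nabla_{s'}X^0|$ or $|\nabla_{s'}X^s|$ is at least $\Xi_i(t_l)/(3\Gamma)$. Add no bump in the first case, and add $s\chi(\cdot-t')$ in the second. By (20), the required oscillation occurs.

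Later bumps do not change the trajectory up to $t_l$. The supports are disjoint, so the sum of all the bumps is admissible. ∎

**Theorem 2:** Consider (5) under Assumptions 1 and 2, with any $\varepsilon>0$ and $m$. Suppose that either

(a) the drift family is the standard family (8) of order $\gamma$, and the attack is any locally integrable signal; or

(b) the drift family is any family of exact order $\gamma$, and $\Omega_p$ is bounded for some $p$.

Then the following statements are equivalent:

1. The attack is defendable.
2. $\Omega_\gamma$ is bounded.
3. Law (9), with any $n\ge\max\{\gamma,1\}$, $0<\alpha<\alpha_n$ and $\beta>0$, makes $e$ UUB under every admissible drift.

If (B$_p$) holds for some $p\ge\gamma$, these statements are also equivalent to (B$_\gamma$).

In case (a), if $\Omega_\gamma$ is unbounded, then for every informed defense there is an admissible drift with

$$
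\limsup_{T\to\infty}\frac{\sup_{[0,T]}\|e\|}{\Omega^*_\gamma(T)}\ge c,\tag{22}
$$

where $c>0$ depends only on $\gamma,h_0,h,\varepsilon,m$.

**Proof:** Theorem 1 gives 2⇒3, and 3⇒1 is immediate. The statement about (B$_\gamma$) is Lemma 3(b). For the remaining claims, note that on an interval of length at most $2h$, the oscillation of $x_i$ is at most $2\sup|e_i|+2h\ell$.

*Case (a).* It suffices to prove (22). For $\gamma\ge1$, taking $s'=s$ in the definition of $\Xi_i$ gives

$$
\Xi_i(t+h_0)\ge\sup_{s\le s_0}|\nabla_s^{\gamma+1}D_i(t)|.
$$

For $\gamma=0$, the same holds with a factor $s_0$ on the right. Let $J$ be an integer with $Js_0\ge h$. The operator $\nabla_{Js}$ is a sum of $J$ delayed copies of $\nabla_s$. Hence

$$
\Omega^*_\gamma(T)\le C_1\max_i\sup_{t\le T+h_0}\Xi_i(t),
$$

where $C_1$ depends only on $\gamma,h,s_0$.

Each $\Xi_i$ is locally bounded, and $\Omega^*_\gamma(T)\to\infty$. So there are an inverter $i$ and sequences $T_l,t_l\to\infty$ with $t_l\le T_l+h_0$ and $\Xi_i(t_l)\ge\Omega^*_\gamma(T_l)/(2C_1)$. Pass to a subsequence to which Lemma 5 applies. The resulting drift gives

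$$
2\sup_{[0,T_l]}|e_i|+2h\ell\ge\frac{\Omega^*_\gamma(T_l)}{6C_1\Gamma}.
$$

We may take $\Gamma=2^{\gamma+1}$ for (8), so (22) follows.

*Case (b).* If the attack is defendable, Lemma 5 shows that every $\Xi_i$ is bounded. Choose $s\le s_0$ with $M_\gamma(\mu^s)\ne M_\gamma(\mu^0)$. Suppose that $\Omega_p$ is bounded with $p>\gamma$, and define $\mu$ by

$$
\mu*f=(\mu^s-\mu^0)*\nabla_s^{p-\gamma}f.
$$

Every $\mu*D_i$ is bounded. The Laplace transform of $\mu$ vanishes at zero to order exactly $p$, so $\mu$ satisfies the moment conditions of Lemma 3(a). Therefore $\Omega_{p-1}$ is bounded. Descending induction shows that $\Omega_\gamma$ is bounded. ∎

**Remark 2:** Under delay drift, the fixed law (10) thus withstands every attack that any defense withstands. For any other attack, (12) shows that a PI law with small gains has peak error $O(\Omega^*_1(T))$ under every drift. By (22), every defense reaches a fixed fraction of this bound under some drift, along a sequence of times.

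The obstruction comes from the drift and not from the latency. A constant delay has every order, so Theorem 1 then covers (B$_\gamma$) for every $\gamma\le n$.

**Remark 3:** Lemma 5 uses neither the graph nor Assumption 2. By (2), unbounded oscillations of $\omega_{n_i}$ force $\omega_i$ or $P_i$ to be unbounded, in any causal model of the electrical network. The voltage loop is analogous.

## VII. Random Delays and Nonlinear Actuators

The drift in Theorem 2 is chosen against the defense. We now show that ordinary random drift is enough, and we identify the actuators that escape the obstruction. Consider

$$
\dot x_i(t)=\sigma\big(u_i(t-\tau_i(t))+\Delta_i(t)\big),\tag{23}
$$

where the delays are $C^2$ and

$$
0<h_0\le\tau_i\le h,\qquad|\dot\tau_i|\le\tfrac12,\qquad|\ddot\tau_i|\le\Lambda.\tag{24}
$$

The characteristic $\sigma$ is continuous, odd, nondecreasing, and concave on $[0,\infty)$. Let $\sigma_0=\lim_{v\to\infty}\sigma(v)/v$. Every difference quotient of $\sigma$ is at least $\sigma_0$. The linear actuator has $\sigma_0=1$.

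**Assumption 3:** The vector $\tau$ is a stationary ergodic process that satisfies (24). For the inverter $i$ under consideration, $\tau_i$ is *unpredictable*: its restriction to $[0,h_0]$ is not almost surely a function of $\tau$ on $(-\infty,0]$.

An example is a constant plus an arbitrarily small multiple of a causally smoothed random telegraph signal.

Let $\mathcal F_t$ be generated by $\tau$ on $(-\infty,t]$. A defense is now any locally bounded command that is progressively measurable with respect to $\mathcal F_t$ and a random seed independent of $\tau$. The attack is deterministic, and the defense may know it.

**Theorem 3:** Consider (23) under Assumptions 1–3, with $\sigma_0>0$. There are $c>0$ and a function $\pi$ with $\pi(L)\to0$ as $L\to\infty$, both independent of the attack and the defense, such that the following holds. If $\Delta_i$ is $C^1$ with $|\dot\Delta_i|\ge S>0$ on an interval $I\subset[0,\infty)$ of length $L$, then

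$$
\mathbb P\Big(\sup_I|e_i|\le cS-h\ell\Big)\le\pi(L).\tag{25}
$$

In particular, $e_i$ is almost surely unbounded under every defense in each of these cases:

- $\Delta_i$ is eventually $C^1$ and $|\dot\Delta_i(t)|\to\infty$;
- $\Delta_i$ satisfies (B$_p$) for some $p\ge2$, but not (B$_1$).

**Proof:** Condition on the seed and drop the index $i$ from $x,u,e,\Delta$. By symmetry, assume $\dot\Delta\ge S$ on $I$. Let $\phi(t)=t-\tau_i(t)$. Then $\psi(s)=\phi^{-1}(s)$ is the arrival time of the command issued at $s$. It satisfies $0<\dot\psi\le2$ and $s+h_0\le\psi(s)\le s+h$.

*Step 1: Arrival times are uncertain.* Suppose that $\psi(0)$ were $\mathcal F_0$-measurable up to null sets. By stationarity, so would be $\psi(s)$ for all rational $s\le0$. These values determine $\tau_i$ on $(-\infty,\psi(0)]$, which contains $[0,h_0]$. This contradicts Assumption 3.

The conditional law of $\psi(0)$ is therefore nondegenerate with positive probability. Hence there are numbers $h_0<c_1<c_2<h$ such that

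$$
Z=\min\big\{\mathbb P(\psi(0)<c_1\mid\mathcal F_0),\ \mathbb P(\psi(0)>c_2\mid\mathcal F_0)\big\}
$$

has $\mathbb EZ>0$. Let $Z_s$ be the time shift of $Z$ by $s$.

*Step 2: A wrong guess causes a large error.* Put $c_*=(c_1+c_2)/2$ and $\delta=(c_2-c_1)/8$. For $s$ with $[s-h,s+h]\subset I$, define

$$
Y_s=\int_{s-\delta}^s\sigma\big(u(s')+\Delta(s+c_*)\big)\,ds',
$$

$$
E_s=\{Y_s\ge0,\ \psi(s)>s+c_2\}\cup\{Y_s<0,\ \psi(s)<s+c_1\}.
$$

The variable $Y_s$ is $\mathcal F_s$-measurable. Thus $E_s\in\mathcal F_{s+h}$ and $\mathbb P(E_s\mid\mathcal F_s)\ge Z_s$.

On the first part of $E_s$, we have $\psi(s')\ge s+c_*+2\delta$ for all $s'\in[s-\delta,s]$. On the second part, $\psi(s')\le s+c_*-2\delta$. Since $\dot x(\psi(s'))=\sigma\big(u(s')+\Delta(\psi(s'))\big)$, comparison with $Y_s$ gives

$$
\Big|\int_{s-\delta}^s\dot x(\psi(s'))\,ds'\Big|\ge2\sigma_0\delta^2S\quad\text{on }E_s.
$$

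This integral equals $\int\dot x\,\dot\phi\,dt$ over a subinterval of $I$ of length at most $2\delta$. Integration by parts bounds its modulus by $(3/2+2\delta\Lambda)$ times the oscillation of $x$ there. That oscillation is at most $2\sup_I|e|+h\ell$. With $c=\sigma_0\delta^2/(3+4\delta\Lambda)$, the event $G$ in (25) is therefore disjoint from every $E_s$.

*Step 3: Wrong guesses cannot be avoided.* Let $J=\lfloor L/h\rfloor-2$. If $J<1$, set $\pi(L)=1$. Otherwise, let $t_I=h+\inf I$. For $s\in[t_I,t_I+h)$, put $s_j=s+jh$, $0\le j<J$. Summing the probabilities that $E_{s_j}$ is the first of these events to occur gives

$$
1\ge\sum_j\mathbb E\Big[Z_{s_j}\prod_{l<j}\mathbf 1_{E_{s_l}^c}\Big]\ge\mathbb E\Big[\mathbf 1_G\sum_jZ_{s_j}\Big].
$$

Integrating over $s$ yields $\mathbb E\big[\mathbf 1_G\int_{t_I}^{t_I+Jh}Z_s\,ds\big]\le h$. By stationarity,

$$
\mathbb P(G)\le\mathbb P\Big(\frac1{Jh}\int_0^{Jh}Z_s\,ds<\frac{\mathbb EZ}2\Big)+\frac2{J\,\mathbb EZ}=:\pi(L).
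$$

The ergodic theorem gives $\pi(L)\to0$.

*Step 4: The two cases.* It suffices to find, for each $L$, intervals of length $L$ with $S$ arbitrarily large. Then (25) gives $\mathbb P(\sup|e|\le B)\le\pi(L)$ for all $B$ and $L$. In the first case such intervals clearly exist.

In the second case, take $t_l\to\infty$ with $|\dot\Delta(t_l)|\to\infty$. On $[0,2pL]$, the function $\dot\Delta(t_l+\cdot)$ is a polynomial of degree at most $p-2$ plus a remainder that is bounded uniformly in $l$. Divide it by its supremum norm. A subsequence converges uniformly to a nonzero polynomial of degree at most $p-2$. The interval contains $p$ disjoint closed subintervals of length $L$, and the limit has no zero on one of them. The corresponding translates are the required intervals. ∎

When $\sigma_0=0$, a sufficiently large command makes the attack negligible. Pulse-width modulation then restores the desired mean input, in the spirit of classical dither [18].

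**Theorem 4:** Consider (23) and (6) under Assumptions 1 and 2, with $\sigma_0=0$ and $\ell<\bar p<\sup\sigma$. Let $\bar\Delta$ be any positive nondecreasing function. There is a distributed defense, using only $y_i$, $\sigma$, $\bar p$ and $\bar\Delta$, such that

$$
\limsup_{t\to\infty}|e_i(t)|\le q_i\big(\nu+5\bar p\,h\|H\|\big)\tag{26}
$$

for all delays satisfying (24) and all attacks with $|\Delta_i(t)|\le\bar\Delta(t)$ for large $t$.

**Proof:** For each integer $l\ge1$, choose $G_l$ such that $S_l=\sigma(G_l)\ge\bar p$ and

$$
|\sigma(G_l+v)-S_l|\le1/l\quad\text{for }|v|\le\bar\Delta(2l).
$$

This is possible because the slopes of $\sigma$ tend to zero.

Divide $[l-1,l)$ into equal slots of length at most $1/(lS_l)$. At the start of each slot, set $p_i=\bar p\operatorname{sgn}y_i$ and hold this value. Apply $u_i=G_l$ during the fraction $(1+p_i/S_l)/2$ of the slot, and $u_i=-G_l$ during the rest. Then $R_i(t)=\int_0^t(\sigma(u_i)-p_i)$ vanishes at the slot ends, and $|R_i|\le2/l$ on $[l-1,l)$.

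Put $\phi_i(t)=t-\tau_i(t)$ and $\tilde e_i=e_i-R_i(\phi_i)/\dot\phi_i$. For large $t$, the attack changes the actuator output by $o(1)$. Using (24), we obtain

$$
\tilde e_i-e_i\to0,\qquad\dot{\tilde e}_i=p_i(\phi_i)-\dot x_i^\star+o(1).
$$

In particular, $\|\dot{\tilde e}\|\le2\bar p$ eventually. The sample of $y_i$ that acts at time $t$ uses data at most $2h+o(1)$ old. For large $t$, it therefore differs from $-(H\tilde e(t))_i$ by at most $B=\nu+5\bar ph\|H\|$.

Let $F=\max_i|\tilde e_i|/q_i$. When $F>B$, Lemma 1 shows that $p_i(\phi_i)=-\bar p\operatorname{sgn}\tilde e_i$ at every maximizing index. So, for large $t$, we have $\dot F\le-(\bar p-\ell)/(2\|q\|)$ almost everywhere on $\{F>B\}$. This proves (26). ∎

This defense uses command amplitudes and switching rates that may grow without bound.

## VIII. Case Studies

The following examples are analytical, and no simulation is reported. They use the four-inverter ring of [1], with inverters 1 and 3 pinned. For this graph, $q=(2,\frac52,2,\frac52)^T$ and $\|H\|=5$. Assumption 2 remains in force.

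### A. Case Study I: Quadratic Attacks

The largest frequency attack in [1] is $0.5t^2$. For large $t$ it gives $\Omega_1(t)=h^2(t-h)$ and $\Omega_2(t)=h^3$. On any channel of order 2, including any unknown constant delay, law (9) with $n=2$ and $0<\alpha<\alpha_2$ makes $e$ UUB.

With linear actuators and a delay satisfying Assumption 3, the outcome is different. By (25), every defense incurs an error of at least $cT-h\ell$ on $[T,2T]$, with probability tending to one. A PI law with small gains already achieves $O(T)$.

If a saturation with level above $\bar p>\ell$ follows the injection point, Theorem 4 restores the ultimate bound $2.5(\nu+25\bar ph)$.

### B. Case Study II: Growth Is Not the Criterion

Consider linear actuators under delay drift. The attack $t+e^t\cos(e^t)$ has exponential amplitude and no bounded derivative. Yet $\Omega_1\le h^2+4$ for large $t$, so (10) withstands it. The much smaller attacks $t\log(1+t)$ and $\sqrt t\sin t$ have unbounded $\Omega_1$, so they are not defendable.

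### C. Case Study III: Load Steps and Link Failures

A bounded load step, seen through the power filters, affects only $\ell$. Removing the link between inverters 1 and 2 preserves Assumption 1. Law (10) contains no graph parameter, so Theorem 1 applies again after the last of finitely many such changes, without retuning.

## IX. Conclusion

For the setpoint model of secondary control with linear actuators, this paper has identified all attacks that can be withstood under delay drift, and one fully distributed law withstands all of them. Within the attack class of [1], a bounded first derivative is the exact limit. Two changes to the input path lift this limit: holding more moments of the channel constant, or placing a sublinear characteristic after the injection point when a growth envelope is known.

The positive results bound the containment error (4) on a fixed graph, with powers of bounded rate. They do not establish phase synchronization of the electrical network, and their constants depend on the graph.
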